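# When One Bonus Is Not Enough: Monitoring and Incentivizing an Agent without the First-Order Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who pays for evidence about an agent's effort must decide when to stop collecting it and how to reward it. Georgiadis and Szentes (2020) show that a two-threshold monitoring policy with a single bonus is optimal once incentive compatibility is replaced by its first-order condition. We ask whether this conclusion holds in the original problem, and we show that it does not.

We first solve the problem with all downward incentive constraints, at every monitoring cost $\kappa$. Unless one constraint carries the whole Lagrange multiplier, the optimal bonus decreases strictly with the length of the inspection. We then prove that, for all sufficiently small $\kappa$, this sliding-bonus contract is the unique optimum under full incentive compatibility. Its cost exceeds the first best by $2\gamma\sqrt{q\kappa}+(1-\alpha+o(1))\,2\kappa\log(1/\kappa)/a^{*2}$, where $a^*$ is the target effort and $\gamma$, $q$ and $\alpha\in(0,1)$ are explicit. The best binary contract has the same expansion with $1$ in place of $1-\alpha$. Two-threshold binary contracts stay bounded away from the first best even when monitoring is free.

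## 1 Introduction

Performance evaluation is often sequential. An auditor examines some of a worker's output, and examines more if the early evidence is poor. Georgiadis and Szentes (2020) give the canonical model of this situation. The agent chooses an effort from a continuum. The principal pays a constant cost per unit of time to watch a Brownian motion whose drift is that effort. In their optimal contract, the principal stops when the score hits one of two thresholds and pays one of two wages. This is a leading explanation for the use of single-bonus contracts.

Their theorem concerns a relaxed problem in which only local deviations are deterred. It carries over to the original problem when the relaxed solution happens to be incentive compatible, which they verify under additional conditions on the effort cost. To our knowledge, the original problem has otherwise remained unsolved. This leaves the following question.

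> *Is a single bonus still optimal when the agent can deviate to any effort? If not, what replaces it?*

We approach the question through an idea of Liu, Wang, Ma and Li (2025), who study the pay of human annotators assessed on a fixed number of samples. With continuous effort, a bonus must be of order one to deter complete shirking. The first-order condition then fixes the slope of the passing probability, which forces the pass mark into the lower tail of the score. They measure the resulting loss by a Jensen gap and bound it by a Cramér–Rao argument. We turn this bound into an exact identity for sequential monitoring. The remainder terms of the identity determine how an optimal contract must behave.

The paper has two parts. Section 3 concerns *monitoring*. It keeps every downward incentive constraint and identifies the optimal contract at every monitoring cost (Theorem 3.1). The principal tracks an index whose volatility is a mixture of likelihood ratios. A nondegenerate mixture becomes less volatile over time, so the stopping boundaries move inward and the bonus falls.

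Section 4 concerns *incentives* in the full problem when monitoring is cheap. Theorem 4.1 gives two-term expansions of the optimal cost, with and without the restriction to two wages. Theorem 4.2 shows that the contract of Section 3 is the unique optimum and pays a continuum of wages. Proposition 4.3 shows that two-threshold contracts do not even approach the first best. These results hold for every increasing, convex, differentiable effort cost.

### 1.1 Related literature

**Monitoring design.** Baiman and Demski (1980) and Dye (1986) study when a first signal should trigger a costly investigation, including policies that investigate only poor results. Li and Yang (2020) let the principal partition performance data at a cost. In sequential statistics, the test of Wald (1945) appears as a degenerate case of our solution, and the leading term of our lower bound is a form of the inequality of Wolfowitz (1947). Ekström and Vaicenavicius (2015) obtain monotone boundaries in Bayesian drift testing by showing that the posterior's volatility decreases in time. We use the same principle for a Lagrangian index, together with a time-change coupling in the style of Hobson (1998).

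**Contract design.** Mirrlees (1999) showed that the first-order approach can fail. Rogerson (1985) and Jewitt (1988) give conditions for its validity, and Ke and Ryan (2018) give a method that dispenses with it. All of them take the signal as given. Frick, Iijima and Ishii (2023) study convergence to the first best with finitely many actions, where binary contracts attain the optimal exponential rate. For continuous effort and $n$ samples, Liu et al. (2025) obtain the rate $1/\sqrt{n\log n}$ for binary contracts and the optimal rate $1/n$ for linear ones.

The closest paper is Georgiadis and Szentes (2020), whose model we use. We differ from it in two ways. (i) Their relaxed problem depends on the stopping rule only through the law of the terminal score. Non-local constraints also involve the stopping time, so this reduction is unavailable. (ii) Their optimal contract is binary. We show that this is the degenerate case of a dichotomy, and that the other case holds whenever monitoring is cheap.

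## 2 Problem Setup

The agent chooses an effort $a\ge0$ at cost $c(a)$. The principal observes a Brownian motion $X$ with drift $a$ and pays $\kappa>0$ per unit of observation time. She wants to induce a target $a^*>0$.

Wages are at least $\underline w$, and the agent's utility of money is $u$. We describe a wage by the utility $v\in[0,\bar v)$ that it gives in excess of $u(\underline w)$, where $\bar v\le\infty$. The corresponding bonus is
$$h(v):=u^{-1}\big(u(\underline w)+v\big)-\underline w .$$
The outside option is no better than earning $\underline w$ at zero effort, so participation is automatic.

**Assumption 2.1.** The cost $c$ is differentiable, convex and strictly increasing, with $c(0)=0$ and $c(a^*)<\bar v$.

**Assumption 2.2.** The function $h$ is increasing, convex and twice continuously differentiable, and $h''$ is strictly increasing. For some $p>2$, $h(v)/v^p\to\infty$ as $v\uparrow\bar v$.

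Assumption 2.2 covers exponential utility, logarithmic utility and constant relative risk aversion above $1/2$, provided $u(\underline w)$ is finite. We write
$$V:=c(a^*),\qquad \gamma:=c'(a^*).$$
If effort were observable, the principal's cost would be $h(V)$. We call this the first best.

### 2.1 Principal-agent model with sequential monitoring

Expectations refer to the target effort, under which the *score* $S_t:=X_t-a^*t$ is a standard Brownian motion. A *contract* is a stopping time $\tau$ and an $\mathcal F_\tau$-measurable utility $v$ with finite cost
$$J:=\mathbb E[h(v)+\kappa\tau].$$
The filtration can be any one in which $S$ is a Brownian motion, so the principal may randomize. Contracts with the same law are identified. A contract is *binary* if $v$ takes at most two values.

If monitoring never stops after a deviation, the agent receives $\underline w$, which is without loss of generality. His expected utility of money at effort $a^*+\theta$ is then
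$$U(\theta):=\mathbb E[vL^\theta_\tau],\qquad L^\theta_t:=\exp(\theta S_t-\theta^2t/2).$$
Incentive compatibility requires
$$U(\theta)-U(0)\le c(a^*+\theta)-c(a^*)\quad\text{for all }\theta\ge-a^*. \tag{IC}$$

We compare three values:

- $\mathcal C(\kappa)$ is the infimum of $J$ subject to (IC).
- $\mathcal C^{\rm bin}(\kappa)$ is the same infimum over binary contracts.
- $\mathcal C^{\downarrow}(\kappa)$ is the infimum subject to (IC) for $\theta\le0$ only. We call this the *downward problem*.

Clearly $\mathcal C^\downarrow\le\mathcal C\le\mathcal C^{\rm bin}$. For $d\in(0,a^*]$, define
$$K_d(t,s):=\frac{1-e^{-ds-d^2t/2}}{d},\qquad k(d):=\frac{c(a^*)-c(a^*-d)}{d},$$
and set $K_0(t,s):=s$ and $k(0):=\gamma$. The downward constraints become
$$\mathbb E[vK_d(\tau,S_\tau)]\ge k(d),\qquad d\in[0,a^*]. \tag{1}$$
The case $d=0$ follows from the others (Appendix A). The first-order approach keeps only that case.

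## 3 Monitoring the Agent: Optimal Inspection against Every Degree of Shirking

This section solves the downward problem. It is the full problem if effort cannot exceed $a^*$, as when the target is full attention.

For a finite measure $\mu$ on $[0,a^*]$, define the *index*
$$Z(t,s):=\int K_d(t,s)\,\mu(\mathrm dd),\qquad Z_t:=Z(t,S_t).$$
If $\mu\ne0$, then $Z(t,\cdot)$ is increasing with range $(-\infty,\bar z)$, where $\bar z:=\int d^{-1}\mu(\mathrm dd)\le\infty$. Let
$$H(z):=\sup_{v}\{zv-h(v)\},\qquad z_0:=h'(0).$$
The maximizing utility is $H'(z)$, and it vanishes exactly when $z\le z_0$.

> **Algorithm 1: Index contract**
>
> **Input:** a measure $\mu$ and boundaries $\ell(t)\le z_0\le b(t)\le\bar z$.
>
> 1. Monitor until the first time $\tau$ at which $Z_t\notin(\ell(t),b(t))$.
> 2. If $Z_\tau\le\ell(\tau)$, pay the minimum wage.
> 3. Otherwise, pay the bonus that gives utility $H'(b(\tau))$.

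**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $\kappa>0$,*
$$\mathcal C^\downarrow(\kappa)=\max_{\mu\ge0}\Big\{\int k\,\mathrm d\mu-\sup_{\tau:\,\mathbb E\tau<\infty}\mathbb E\big[H(Z_\tau)-\kappa\tau\big]\Big\}. \tag{2}$$
*The downward problem has a unique optimal contract. It is Algorithm 1, where $\mu$ is any maximizer in (2) and $\ell,b$ are the boundaries of the inner stopping problem. The boundary $\ell$ is nondecreasing, and $b$ is continuous and nonincreasing. Moreover:*

*(i) If $\mu$ is concentrated at one point, both boundaries are constant and the contract is binary.*

*(ii) Otherwise, $b$ is strictly decreasing wherever $z_0<b<\bar z$. When a positive bonus is paid, it is a strictly decreasing function of $\tau$, and its distribution has no atoms.*

Case (i) with the mass at $d=0$ is the contract of Georgiadis and Szentes. Case (i) with the mass at $d>0$ is Wald's test of $a^*$ against $a^*-d$. The optimal contract therefore has either two wages or a continuum of them.

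### Proof Sketch of Theorem 3.1

**Step 1. Reduce the problem to optimal stopping.** The measure $\mu$ is the multiplier on (1). Optimizing the wage pointwise gives $v=H'(Z_\tau)$.

**Step 2. Examine the volatility of the index.** It equals $\int L_t^{-d}\mu(\mathrm dd)$. By the Cauchy–Schwarz inequality, it falls over time along each level set of $Z$. It falls strictly unless $\mu$ is a point mass.

**Step 3. Move the boundaries.** A given change in the index takes longer to obtain at a later date. The principal therefore settles for a lower index and pays a lower bonus.

The full proof is in Appendix A.1.

## 4 Incentivizing the Agent under Cheap Monitoring

We now restore the upward constraints and let $\kappa\downarrow0$. The Jensen gap of a contract is governed by
$$Q(v):=\frac{h(v)-h(V)-h'(V)(v-V)}{(v-V)^2}=\int_0^1(1-x)\,h''\big(V+x(v-V)\big)\,\mathrm dx .$$
This function is continuous and strictly increasing, with $Q(V)=h''(V)/2$. Define
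$$q:=Q(0),\qquad\alpha:=\frac{Q(0)}{Q(V)}\in(0,1),\qquad\varepsilon:=\sqrt{\frac\kappa q},\qquad A:=\frac V\varepsilon,\qquad T_\kappa:=\frac{2\log(1/\kappa)}{a^{*2}}.$$

### 4.1 Binary contracts and general contracts

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, as $\kappa\downarrow0$,*
$$\mathcal C(\kappa)=h(V)+2\gamma\sqrt{q\kappa}+(1-\alpha+o(1))\,\kappa T_\kappa,$$
$$\mathcal C^{\rm bin}(\kappa)=h(V)+2\gamma\sqrt{q\kappa}+(1+o(1))\,\kappa T_\kappa .$$
*Both expansions also hold when only the downward constraints are imposed.*

Binary contracts attain the leading term, including its constant, and are strictly worse in the next term. For example, if $u(w)=w^{1-R}$ with $1/2<R<1$ and $\underline w=0$, then $1-\alpha=2R-1$. The upper bounds come from the following contract, which is binary when $j=0$.

> **Algorithm 2: Probation contract**
>
> **Input:** a length $T$, a margin $x$, a utility $v_1$, and $j\in\{0,1\}$.
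>
> 1. Monitor until time $T$.
> 2. If $S_T\notin(-x-A,-x)$, stop and give utility $v_1+j\alpha\varepsilon S_T\mathbf 1\{|S_T|\le x\}$.
> 3. Otherwise, continue until $S$ leaves this interval. Give utility $v_1$ at its upper end and $0$ at its lower end.

Scores below the interval have negligible probability at every effort. We treat them as passes only to keep the formulas exact.

#### Proof Sketch of Theorem 4.1

Write $y:=v-V$. Wald's identities $\mathbb ES_\tau=0$ and $\mathbb ES_\tau^2=\mathbb E\tau$ give, for every contract,
$$J=h(V)+h'(V)\,\mathbb Ey+2\sqrt{q\kappa}\;\mathbb E[vS_\tau]+\mathbb E\big[(Q(v)-q)y^2+q(y-\varepsilon S_\tau)^2\big]. \tag{3}$$

**Step 1. Use the local constraint.** It gives $\mathbb E[vS_\tau]\ge\gamma$, and hence the leading term.

**Step 2. Use the deviation to zero effort.** A shirker must pass with probability at most about $\kappa$. Almost every inspection must therefore last at least about $T_\kappa$, which leaves variance $T_\kappa$ in the scores of passing agents.

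**Step 3. Compare the remainders.** A constant bonus wastes this variance. A bonus with slope $\alpha\varepsilon$ recovers the fraction $\alpha$ of its cost.

**Step 4. Calibrate the pass mark.** As in Liu et al. (2025), the bonus is of order one, so the first-order condition places $-x$ far in the lower tail of $S_T$. An exact formula for the failure probability then verifies every other constraint.

The details are in Appendices A.2 and A.3.

#### Relation to a Fixed Sample Size

Adding a sampling cost $\kappa n$ to the rates of Liu et al. (2025) and optimizing over $n$ gives a loss of order $(\kappa/\log(1/\kappa))^{1/3}$ for binary contracts and $\sqrt\kappa$ for general ones. With sequential monitoring the difference in order disappears, because the principal can investigate a rare failure at length.

### 4.2 The optimal contract

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, there is $\kappa_0>0$ such that, for every $\kappa<\kappa_0$, the contract of Theorem 3.1 falls under case (ii) and satisfies (IC). It is therefore the unique optimal contract of the full problem, and no contract with finitely or countably many wages is optimal.*

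The difficulty is that a falling bonus rewards passing early, which could tempt the agent to exceed $a^*$. We use (3) to show that the optimum consists of a rare large penalty and a small variation in the bonus. The penalty keeps $U$ below its tangent at zero, by a margin that the variation cannot offset. The proof is in Appendix A.4.

### 4.3 Implications for two-threshold contracts

A *two-threshold contract* stops when $S$ leaves a fixed bounded interval around zero and pays a wage that depends only on the end reached.

**Proposition 4.3.** *For every $\kappa\ge0$, a two-threshold contract that satisfies (IC) costs at least $h(m^*)$, where $m^*>V$ is the solution of $m\,(1-e^{-2a^*\gamma/m})=V$.*

The two features of the relaxed solution thus fare differently. Keeping a single bonus costs only $(\alpha+o(1))\kappa T_\kappa$. Keeping constant thresholds as well costs an amount that does not vanish.

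## 5 Conclusion

The optimality of a single bonus under sequential monitoring depends on the first-order approach. When monitoring is cheap and all deviations are available, the unique optimal contract pays a bonus that falls with the length of the inspection. A single bonus remains optimal to leading order if it is combined with a probation period of logarithmic length.

At an arbitrary monitoring cost, Theorem 3.1 solves the full problem whenever its contract also deters upward deviations. We have not characterized the optimum when it fails to do so, which can happen only for $\kappa\ge\kappa_0$. We have also not treated a binding participation constraint.

## Appendix A Proofs

The symbols $C$ and $c_0$ denote positive constants that may change from line to line. From Appendix A.2 onward they do not depend on $\kappa$. We write $\Lambda:=\log(1/\kappa)$, and $\mathbb E_\theta$ for expectation at effort $a^*+\theta$.

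Since $1-e^{-x}\le\min(1,x)$,
$$K_d(t,s)\le|s|+\min(1/d,\,dt/2)\le|s|+\sqrt t. \tag{4}$$
Every contract has $v,S_\tau,\sqrt\tau\in L^2$. Hence $\mathbb E[vK_d]$ is well defined in $[-\infty,\infty)$. By the reverse Fatou lemma, the constraints (1) for $d>0$ imply the one for $d=0$.

### A.1 Proof of Theorem 3.1

**Step 1. A strictly feasible contract.** Call a contract *simple* if $\tau$ and $h(v)$ are bounded. Let $\Phi$ be the standard normal distribution function. Fix $v_1\in(V,\bar v)$ and $x$ with $v_1(\Phi(x)-\Phi(-x))>V$. The simple contract $\tau=T$, $v=v_1\mathbf 1\{S_T\ge-x\sqrt T\}$ has
$$d\,\mathbb E[vK_d]=v_1\big(\Phi(x)-\Phi(x-d\sqrt T)\big).$$
For $d\sqrt T\ge2x$, this exceeds $V\ge d\,k(d)$. For $d\sqrt T\le2x$ and large $T$, we have $\mathbb E[vK_d]\ge v_1\Phi'(x)\sqrt T>\gamma\ge k(d)$. So (1) holds strictly on $[0,a^*]$.

**Step 2. Existence.** Along a minimizing sequence, the laws of $(S,\tau,v)$ are tight. Pass to a weak limit. At each $t$ that is not an atom of the limiting $\tau$, the increments of $S$ after $t$ remain independent of the pair formed by the past of $S$ and $\mathbf 1\{\tau\le t\}(1,\tau,v)$. So the limit is a contract, as in Baxter and Chacon (1977).

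The mean $\mathbb Ev$ converges by uniform integrability. The quantities $J$ and $U(-d)$ are expectations of nonnegative continuous functions, so they are lower semicontinuous. The limit is therefore feasible and optimal.

**Step 3. Multipliers.** For a simple contract, $d\mapsto\mathbb E[vK_d]$ is continuous. Lotteries over simple contracts are simple, so the pairs $(J,\mathbb E[vK_\cdot])$ form a convex subset of $\mathbb R\times C[0,a^*]$. A convex program with finite value and a strictly feasible point has a positive continuous multiplier (Luenberger 1969, §8.3). Here the multiplier is a finite measure $\mu$, and every simple contract satisfies
$$J-\mathbb E[vZ_\tau]+\int k\,\mathrm d\mu\ge\mathcal C^\downarrow. \tag{5}$$

For a general contract, apply (5) to $\big(\tau\wedge N,\ v\mathbf 1\{\tau\le N,\ h(v)\le N\}\big)$ and let $N\to\infty$. The positive part of $vZ_\tau$ is integrable by (4), so (5) persists by monotone convergence.

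For fixed $\tau$, the left side of (5) is uniquely minimized by $v=H'(Z_\tau)$, which has finite cost by (4). Together with weak duality, this proves (2), and (5) holds for every maximizer $\mu$.

An optimal contract satisfies (1), so it gives equality in (5). Hence $v=H'(Z_\tau)$, and $\tau$ solves the stopping problem in (2). Feasibility excludes $v\equiv0$ and $\tau\equiv0$. In particular, $\mu\neq0$ and $\bar z>z_0$.

**Step 4. The stopping problem.** We have $\partial_tZ=-\frac12\partial_s^2Z\ge0$ and $\mathrm dZ_t=\sigma(t,S_t)\,\mathrm dS_t$, where
$$\sigma(t,s):=\int e^{-ds-d^2t/2}\mu(\mathrm dd).$$
Define $\tilde\sigma$ by $\tilde\sigma(t,Z(t,s))=\sigma(t,s)$. It is smooth, positive and nonincreasing in $z$. A level set of $Z$ has slope $\mathrm ds/\mathrm dt=\sigma_s/(2\sigma)$, so
$$\partial_t\tilde\sigma=-\frac{\sigma\sigma_{ss}-\sigma_s^2}{2\sigma}\le0. \tag{6}$$
The inequality is Cauchy–Schwarz. It is an equality everywhere if $\mu$ is a point mass, and strict everywhere otherwise.

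Let $F(t,z)$ be the value of the stopping problem started from $Z_t=z$, and let $G:=F-H\ge0$. Assumption 2.2 gives $H(z)\le C(1+(z^+)^{p/(p-1)})$ with $p/(p-1)<2$. By (4), $\sup_{\rho\ge0}\{H(Z_{t+\rho})-\kappa\rho/2\}$ therefore has a mean that is locally bounded in the starting point.

Under this condition, the standard theory (Shiryaev 1978, Ch. 3; Peskir and Shiryaev 2006, Ch. I) gives the following facts.

- $F$ is locally bounded and lower semicontinuous, and randomization does not raise it.
- The first entry into the closed *stopping set* $\{G=0\}$ is the smallest optimal time.
- $F(t+\rho,Z_{t+\rho})-\kappa\rho$ is a supermartingale, and it is a martingale up to any optimal time.

By the Itô–Tanaka formula, $G$ is the value of stopping with the running reward
$$r(t,z):=\tfrac12H''(z)\tilde\sigma(t,z)^2-\kappa .$$
Below $z_0$ we have $r=-\kappa$. Above $z_0$ we have $H''=1/h''(H')$, so $r$ is continuous, strictly decreasing in $z$ and nonincreasing in $t$.

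**Step 5. $G$ is nonincreasing in $t$.** Let $t_1<t_2$, and let $\rho$ be optimal from $(t_2,z)$. Write the index as a time change of a Brownian motion $\mathsf B$ started at $z$. Calendar time, as a function of the time $x$ of $\mathsf B$, solves
$$T_2'(x)=\tilde\sigma(T_2(x),\mathsf B_x)^{-2},\qquad T_2(0)=t_2 .$$
Let $T_1$ solve the same equation from $t_1$. Solutions do not cross, so $T_1<T_2$, and then (6) gives $T_1'\le T_2'$. In particular, $T_2-T_1\ge t_2-t_1$.

Running $\mathsf B$ on the clock $T_1$ gives a copy of the index started at $(t_1,z)$, by uniqueness for $\mathrm dZ=\tilde\sigma\,\mathrm dS$. Stop it at the same time of $\mathsf B$. It has the same terminal value, and each unit of calendar time is shortened by the factor
$$\tilde\sigma(T_2,\mathsf B)^2/\tilde\sigma(T_1,\mathsf B)^2\le1. \tag{7}$$
Hence $G(t_1,z)\ge G(t_2,z)$.

**Step 6. The boundaries and uniqueness.** Let $(t,z)$ be a stopping point. By Step 5, so is $(t',z)$ for every $t'\ge t$.

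If $z>z_0$, then $r(t,z)\le0$, since otherwise a short delay would be profitable. From any $z'>z$, the optimal rule stops no later than its first visit to $z$ and collects only nonpositive rewards. So $(t,z')$ is a stopping point. If $z\le z_0$, the same argument applies to every $z'<z$.

The continuation region at time $t$ is therefore an interval $(\ell(t),b(t))$ with $\ell\le z_0\le b$. Here $\ell$ is nondecreasing, $b$ is nonincreasing, and $r<0$ outside $[\ell,b]$.

Closedness of the stopping set makes $b$ right-continuous. Suppose $b(t)<b(t-)$, and take a compact interval $I\subset(b(t),b(t-))$ with midpoint $z$. For small $e$, the box $[t-e,t)\times I$ lies in the continuation region, and $r\le-c_0$ on it. Also $G=0$ on $\{t\}\times I$. From $(t-e,z)$, the index leaves $I$ before time $t$ with probability $o(e)$. Thus $G(t-e,z)\le-c_0e+o(e)<0$, a contradiction. So $b$ is continuous.

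From any stopping point, the index immediately enters the interior of the stopping set. There the supermartingale of Step 4 has drift $r<0$. Hence the first entry time is the only optimal time. With Step 3, this proves that the optimal contract is unique and is given by Algorithm 1.

If $\mu$ is a point mass, $\tilde\sigma$ does not depend on $t$. This proves (i).

**Step 7. Strict monotonicity.** Let $\mu$ not be a point mass. Suppose $b=b_0\in(z_0,\bar z)$ on $[t_1,t_4]$. Choose $t_1<t_2<t_3<t_4$ and $\eta>0$ with $[b_0-\eta,b_0+\eta]\subset(z_0,\bar z)$.

Start from $(t_3,b_0-e)$ with $0<e\le\eta/2$. Let $\rho'$ be the time taken to leave the box $[t_3,t_4)\times(b_0-\eta,b_0)$, which lies in the continuation region. Optional stopping, followed by Markov's and Chebyshev's inequalities, gives
$$\frac e\eta\le\mathbb P(\text{exit not at }b_0)\le\frac{\mathbb E\rho'}{t_4-t_3}+\frac{C\,\mathbb E\rho'}{\eta^2}.$$
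So $\mathbb E\rho'\ge c_0e$.

Apply the coupling of Step 5 to the starting times $t_2<t_3$. Since (6) is strict, the factor (7) is at most $1-c_0$ until $\rho'$. Therefore $G(t,b_0-e)\ge c_0e$ for $t=t_2$, and hence for all $t\le t_2$.

Now start at $(t_1,b_0)$. Wait for a short time $\delta$, or until the index has moved by $\eta/2$, and then continue optimally. The gain is at least
$$c_0\,\mathbb E(b_0-Z)^+-\kappa\delta\ge c_0\sqrt\delta-\kappa\delta>0.$$
This contradicts $G(t_1,b_0)=0$, so $b$ is strictly decreasing.

Finally, $\mathbb P(\tau=t,\ Z_t=b(t))=0$ for each $t$. The positive bonuses thus have no atoms, which proves (ii). ∎

### A.2 Proof of the lower bounds in Theorem 4.1

Take contracts that satisfy (1), and let $\mathcal E:=J-h(V)-2\gamma\sqrt{q\kappa}$. We may assume $\mathcal E\le C\kappa\Lambda$.

The constraint at $d=a^*$ says $\mathbb Ey\ge\mathbb E[vL_\tau^{-a^*}]$. So (3) gives
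$$\mathcal E\ge h'(V)\,\mathbb E[vL_\tau^{-a^*}]+2q\varepsilon\big(\mathbb E[vS_\tau]-\gamma\big)+\mathbb E[(Q(v)-q)y^2]+q\,\mathbb E(y-\varepsilon S_\tau)^2, \tag{8}$$
and all four terms are nonnegative. Also $J-h(V)\ge q\mathbb Ey^2+\kappa\mathbb E\tau$, so
$$\mathbb Ey^2\le C\varepsilon,\qquad\mathbb ES_\tau^2\le C/\varepsilon. \tag{9}$$

Fix $0<\eta<\min(1,V)$. Let $P:=\{|y|\le\eta\}$ and $T:=(1-\eta)T_\kappa$. By (9) and Cauchy–Schwarz,
$$\mathbb P(P^c)=O(\varepsilon),\qquad\mathbb E[|S_\tau|;P^c]=O(1). \tag{10}$$

**Length of the inspection.** On the event $P\cap\{\tau\le T\}\cap\{\sup_{t\le T}|S_t|\le T^{2/3}\}$, we have $vL_\tau^{-a^*}\ge\kappa^{1-\eta+o(1)}$. By (8), this event has probability at most $\kappa^{\eta+o(1)}$. Hence $\mathbb P(\tau\le T)\to0$, and $S_{\tau\wedge T}/\sqrt T$ converges in law to a standard normal variable.

**Variance on $P$.** Let $\varphi_M(x)$ equal $x^2$ for $|x|\le M$ and $2M|x|-M^2$ otherwise. It is convex and at most $\min(x^2,2M|x|)$. By (10) and optional stopping,
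$$T^{-1}\mathbb E[S_\tau^2;P]\ge\mathbb E\varphi_M(S_\tau/\sqrt T)-o(1)\ge\mathbb E\varphi_M(S_{\tau\wedge T}/\sqrt T)-o(1).$$
Let $\kappa\to0$ and then $M\to\infty$. Since $\mathbb E[S_\tau;P]=O(1)$ by (10), we obtain
$$\inf_{m\in\mathbb R}\mathbb E[(S_\tau-m)^2;P]\ge(1-o(1))T. \tag{11}$$

**General contracts.** On $P$ we have $Q(v)\ge Q(V-\eta)$. Minimizing the quadratic in $y$ gives
$$(Q(v)-q)y^2+q(y-\varepsilon S_\tau)^2\ge\Big(1-\frac q{Q(V-\eta)}\Big)\kappa S_\tau^2 .$$
Combine this with (8) and (11), and let $\eta\to0$. The result is $\mathcal E\ge(1-\alpha-o(1))\kappa T_\kappa$.

**Binary contracts.** Suppose both values of $v$ lie within $\eta$ of $V$. Then (8) gives $\mathbb Ey^2\le C\kappa\Lambda$. With (9), this yields $\gamma\le\mathbb E[yS_\tau]\le C\sqrt{\varepsilon\Lambda}$, which fails for small $\kappa$.

So $y$ is constant on $P$. The last term of (8), together with (11), gives $\mathcal E\ge(1-o(1))\kappa T$. Let $\eta\to0$. ∎

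### A.3 Proof of the upper bounds in Theorem 4.1

**Lemma A.1.** *Fix $\eta>0$, $g>0$ and $j\in\{0,1\}$, and let $T=(1+\eta)T_\kappa$. For small $\kappa$, there are $x$ and $v_1$ for which Algorithm 2 has $U(0)=V+\kappa$ and:*

*(a) $U(\theta)-U(0)\le g\theta-\frac g5\min(A\theta^2,|\theta|)$ for $\theta\ge-2x/T$;*

*(b) $U(-d)-c(a^*-d)\le\kappa$ for $2x/T\le d\le a^*$;*

*(c) $J=h(V)+2g\sqrt{q\kappa}+(1-j\alpha+o(1))\kappa T$.*

Take $g=\gamma$. Parts (a) and (b), with the convexity of $c$, give (IC). Part (c), with $\eta\to0$, gives both upper bounds.

*Proof.* **Calibration.** Let $D:=-x-S_T$ and $\beta:=\mathbb E[D;\,0<D<A]$. Suppose $D\in(0,A)$, and let $\rho$ be the remaining inspection time. The Brownian exit formula gives
$$\mathbb E[e^{-\theta^2\rho/2};\text{ lower exit}\mid D]=\frac{\sinh\theta D}{\sinh\theta A}.$$
So the probability of failing at effort $a^*+\theta$ is
$$f(\theta)=e^{-\theta(x+A)-\theta^2T/2}\;\frac{\mathbb E[\sinh\theta D;\,0<D<A]}{\sinh\theta A}. \tag{12}$$
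In particular, $f(0)=\beta/A$ and $f'(0)=-\beta(1+x/A)$.

Let $W(\theta):=\mathbb E_\theta[j\alpha\varepsilon S_T\mathbf 1\{|S_T|\le x\}]$, so that $U=v_1(1-f)+W$. We have $W(0)=0$. Differentiating the normal density gives $|W'|\le\varepsilon x\sqrt T$ and $|W''|\le2\varepsilon xT$.

Set $v_1:=(V+\kappa)/(1-\beta/A)$, so that $U(0)=V+\kappa$. Then
$$U'(0)=v_1\beta(1+x/A)+W'(0).$$
This is continuous in $x$. As $\kappa\to0$, it tends to $\infty$ at $x=\sqrt T$ and to $0$ at $x=\sqrt T\log T$. Choose $x$ between these values with $U'(0)=g$. Then
$$v_1\beta\to g,\qquad v_1=V+O(\varepsilon),\qquad x/\sqrt T\to\infty,\qquad x/T\to0.$$

**Part (a).** Put
$$\zeta:=-\theta A,\qquad\xi:=\frac{\zeta x}A-\frac{\zeta^2T}{2A^2},\qquad\chi:=\zeta\coth\zeta+\zeta.$$
Using $\sinh(\theta D)/\theta\ge D$ and $e^\xi\ge1+\xi$ in (12),
$$\frac A\beta\big[f(\theta)-f(0)-\theta f'(0)\big]\ge(\zeta\coth\zeta-1)+\Big(\xi\chi-\frac{\zeta x}A\Big).$$
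The first bracket is at least $\frac14\min(\zeta^2,|\zeta|)$. For the second, there are two cases.

- If $0\le\zeta\le2xA/T$, then $\xi\ge0$ and $\chi\ge1$. The bracket is at least $-\zeta^2T/(2A^2)$, which is at least $-\zeta x/A$.
- If $\zeta<0$, then $\chi=2|\zeta|/(e^{2|\zeta|}-1)<1$. The bracket is at least $-\chi\zeta^2T/(2A^2)$.

In both cases the second bracket is at least $-o(1)\min(\zeta^2,|\zeta|)$, uniformly in $\zeta$. The bounds on $W'$ and $W''$ give
$$|W(\theta)-\theta W'(0)|=o(1)\min(A\theta^2,|\theta|).$$
Since $v_1\beta\to g$, part (a) follows.

**Part (b).** Under drift $-d$, the score is at least $-x$ at some time $t\geq T$ with conditional probability $\min(1,e^{-2dD})$. This is at most $e^{-\lambda D}$ for $\lambda=d-x/T$. Taking expectations and adding the event $D\ge A$,
$$1-f(-d)\le e^{-(dT-x)^2/(2T)}+e^{-(A-a^*T)^2/(2T)}.$$
Also $U(-d)\le C(1-f(-d))$.

Choose $d_1<a^*$ with $(1+\eta)d_1^2>a^{*2}$. For $2x/T\le d\le d_1$, the bound tends to zero uniformly, while $c(a^*-d)\ge c(a^*-d_1)>0$. For $d\ge d_1$, the bound is $o(\kappa)$.

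**Part (c).** Apply (3) with $\mathbb Ey=\kappa$ and $\mathbb E[vS_\tau]=U'(0)=g$. The last expectation has three parts.

- On failure, $Q(v)=q$ and $y-\varepsilon S_\tau=\varepsilon x$. This contributes $\kappa x^2\beta/A=o(\kappa)$.
- On passes with $|S_T|>x$, we have $y=O(\varepsilon)$ and $|S_\tau|\le|S_T|$. This contributes $o(\kappa T)$.
- On $\{|S_T|\le x\}$, we have $y=j\alpha\varepsilon S_T+O(\varepsilon)$ and $Q(v)=q/\alpha+o(1)$. This contributes
$$\kappa T\big[j\alpha(1-\alpha)+(1-j\alpha)^2+o(1)\big]=(1-j\alpha+o(1))\kappa T.\qquad∎$$

### A.4 Proof of Theorem 4.2

Let $(\tau,v)$ be the downward optimum. For small $\kappa$ it is not binary, by Theorem 4.1, so case (ii) of Theorem 3.1 holds. When a bonus is paid, $v=v_+(\tau)$ and $S_\tau=s_+(\tau)$, where $v_+:=H'(b)$ and $Z(t,s_+(t))=b(t)$. Both functions are nonincreasing, the second because $\partial_tZ\ge0$. It remains to prove the upward constraints.

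**Step 1. Consequences of near equality.** Theorem 4.1 gives $\mathcal E\le C\kappa\Lambda$. Put $\gamma':=\mathbb E[vS_\tau]\ge\gamma$. By (8), for each fixed $\eta>0$,
$$\gamma'\to\gamma,\qquad\mathbb E(y-\varepsilon S_\tau)^2\le C\varepsilon^2\Lambda,\qquad\mathbb E[y^2;v\ge\eta]\le C_\eta\varepsilon^2\Lambda. \tag{13}$$
Since $\varepsilon\gamma'=\mathbb Ey^2-\mathbb E[y(y-\varepsilon S_\tau)]$, (9) gives $\mathbb Ey^2=(\gamma+o(1))\varepsilon$.

Let $\Gamma:=\{v\ge V/2\}$. Letting $\eta\to0$ in (13) shows that
$$\mathbb P(\Gamma^c)=(\gamma+o(1))\varepsilon/V^2,\qquad\mathbb E[v;\Gamma^c]=o(\varepsilon). \tag{14}$$
By (13), $\mathbb E[S_\tau^2;\Gamma]\le C\Lambda$. With (9) and (14), this gives $\mathbb E|S_\tau|\le C\sqrt\Lambda$.

Let $\rho$ be the first time at which $|S|=\sqrt t$. Optional stopping gives $\mathbb P(\rho\le\tau)\le\mathbb E|S_\tau|/\sqrt t$ and $\mathbb E(\tau\wedge\rho)\le\sqrt t\,\mathbb E|S_\tau|$. Hence
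$$\mathbb P(\tau>t)\le2\,\mathbb E|S_\tau|/\sqrt t\le C\sqrt{\Lambda/t}. \tag{15}$$

**Step 2. Split the payment.** The law of $\tau$ has no atoms on $\Gamma$. Choose $t_0$ with $\mathbb P(\Gamma,\ \tau>t_0)=\Lambda^{-2}$, and put $\hat v:=v_+(t_0)$ and $\hat s:=s_+(t_0)$.

The events $\Gamma\cap\{\tau\le t_0\}$ and $\Gamma\cap\{\tau>t_0\}$ both have probability at least $\Lambda^{-2}$. On the first, $v\ge\hat v$ and $S_\tau\ge\hat s$. On the second, both inequalities are reversed. The second-moment bounds on $\Gamma$ and (15) therefore give
$$|\hat v-V|\le C\varepsilon\Lambda^{3/2},\qquad|\hat s|\le C\Lambda^{3/2},\qquad t_0\le C\Lambda^5. \tag{16}$$
Write $v=\hat v-Y+w$, where $Y:=(\hat v-v)^+$ and $w:=(v-\hat v)^+$.

**Step 3. The reward for passing early is small.** If $w>0$, then $\tau<t_0$, so $w$ is $\mathcal F_{t_0}$-measurable. The index is nondecreasing in $t$ and concave in $s$. On $\{w>0\}$ we thus have
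$$h'(v)=Z(\tau,S_\tau)\le Z(t_0,S_\tau)\le h'(\hat v)+\sigma(t_0,\hat s)(S_\tau-\hat s).$$
At the stopping point $(t_0,b(t_0))$ we have $r\le0$, that is, $\sigma(t_0,\hat s)^2\le2\kappa h''(\hat v)$. Since $h''$ is increasing,
$$w\le C\varepsilon\Big(|\hat s|+\sup_{t\le t_0}|S_t|\Big).$$
By (16), $(\mathbb E_\theta w^2)^{1/2}\le\varepsilon\Lambda^C(1+|\theta|)$.

Let $W(\theta):=\mathbb E_\theta w$. Then
$$W'(0)=\mathbb E[wS_{t_0}]=\mathbb E[wS_\tau],\qquad W''(\theta)=\mathbb E_\theta\big[w\big((S_{t_0}-\theta t_0)^2-t_0\big)\big].$$
Use Taylor's formula for $|\theta|\le1$ and the bound on $W$ itself for $|\theta|>1$. This gives
$$|W'(0)|\le\varepsilon\Lambda^C,\qquad W(\theta)-W(0)-\theta W'(0)\le\varepsilon\Lambda^C\min(\theta^2,|\theta|). \tag{17}$$

**Step 4. Three moments of the penalty.** Define
$$m_0:=\mathbb EY,\qquad m_1:=-\mathbb E[YS_\tau],\qquad m_2:=\mathbb E[Y\tau].$$
First, $m_1=\gamma'-W'(0)\to\gamma$.

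Next, on $\Gamma$ the variable $Y$ vanishes unless $\tau>t_0$. By (13), (16) and Cauchy–Schwarz, $\mathbb E[Y;\Gamma]\le C\varepsilon\Lambda^{-1/2}$. With (14), this gives $m_0=(\gamma+o(1))/A$.

For $m_2$, let $M_t:=\mathbb E[Y\mid\mathcal F_t]\in[0,\hat v]$. The contract does not randomize, so $Y=m_0+\int_0^\tau\xi_t\,\mathrm dS_t$ for some predictable $\xi$. We have
$$Y+\varepsilon S_\tau=(\hat v-V)+w-(y-\varepsilon S_\tau),$$
and the right side has $L^2$ norm at most $\varepsilon\Lambda^C$. Hence $\mathbb E\int_0^\tau(\xi_t+\varepsilon)^2\mathrm dt\le\varepsilon^2\Lambda^C$. By (9), it follows that $\mathbb E\int_0^\tau(\xi_t-\varepsilon)^2\mathrm dt\le C\varepsilon$. Cauchy–Schwarz then gives $\mathbb E\int_0^\tau|\xi_t^2-\varepsilon^2|\,\mathrm dt=o(\varepsilon)$.

Applying Itô's formula to $M^3$,
$$\varepsilon^2m_2=\varepsilon^2\,\mathbb E\!\int_0^\tau\! M_t\,\mathrm dt=\mathbb E\!\int_0^\tau\! M_t\xi_t^2\,\mathrm dt+o(\varepsilon)\le\tfrac13\mathbb EY^3+o(\varepsilon)\le\tfrac13\hat v^2m_0+o(\varepsilon).$$
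So $m_2\le(\gamma/3+o(1))A$. For small $\kappa$, therefore,
$$m_0m_2\le m_1^2/2. \tag{18}$$

**Step 5. $U$ lies below its tangent.** Put $\zeta:=\theta m_1/m_0$. Jensen's inequality under the weight $Y/m_0$, followed by (18), gives
$$\mathbb E[YL_\tau^\theta]\ge m_0\exp\Big(-\frac{\theta m_1}{m_0}-\frac{\theta^2m_2}{2m_0}\Big)\ge m_0\,e^{-\zeta-\zeta^2/4}.$$

Let $\psi(\zeta):=e^{-\zeta-\zeta^2/4}-1+\zeta$. It is positive on $[-1,\infty)\setminus\{0\}$, because $\log(1-\zeta)<-\zeta-\zeta^2/4$ on $[-1,1)\setminus\{0\}$. Also $\psi\sim\zeta^2/4$ at zero and $\psi\sim\zeta$ at infinity. Thus $\psi(\zeta)\ge c_0\min(\zeta^2,|\zeta|)$ for $\zeta\ge-1$.

Since $m_1/m_0\sim A$, this range includes all $\theta\ge-1/(2A)$. Using $\mathbb EL_\tau^\theta\le1$ and (17), we obtain for these $\theta$ and small $\kappa$,
$$U(\theta)-U(0)\le\gamma'\theta-c_0\min(A\theta^2,|\theta|)+\varepsilon\Lambda^C\min(\theta^2,|\theta|)\le\gamma'\theta. \tag{19}$$

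**Step 6. The local constraint binds.** Suppose $\gamma'>\gamma$. Take the contract of Lemma A.1 with $g=10\gamma/11$. By part (c), it is strictly cheaper than $(\tau,v)$ for small $\kappa$. By parts (a) and (b), it satisfies (1) for $d\ge1/(2A)$, and it has $\mathbb E[vK_d]\ge g$ for $d\le1/(2A)$.

By (19), the optimum has $\mathbb E[vK_d]\ge\gamma'$ for $d\le1/(2A)$. Since $k\le\gamma$, a lottery with a small enough weight on the cheaper contract satisfies all of (1) and lowers the cost. This contradicts optimality.

Hence $\gamma'=\gamma$. For $\theta>0$, (19) and the convexity of $c$ give
$$U(\theta)-U(0)\le\gamma\theta\le c(a^*+\theta)-c(a^*).$$
So (IC) holds and $\mathcal C=\mathcal C^\downarrow$. Every optimum of the full problem is then an optimum of the downward problem, which is unique. ∎

### A.5 Proof of Proposition 4.3

Let the thresholds be $-A_1<0<B_1$, with utilities $v_0$ and $v_0+\Delta$. Let $\pi(\theta)$ be the probability of the upper exit, so that $\pi(0)=A_1/(A_1+B_1)$. Put $m:=\Delta\pi(0)$.

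The target is interior, so (IC) gives $\gamma=U'(0)=mB_1$. In particular, $\Delta>0$. By the concavity of $x\mapsto1-e^{-x}$,
$$\pi(-a^*)=e^{-2a^*B_1}\,\frac{1-e^{-2a^*A_1}}{1-e^{-2a^*(A_1+B_1)}}\ge e^{-2a^*B_1}\pi(0).$$
Deterring zero effort therefore requires
$$V\le\Delta\big(\pi(0)-\pi(-a^*)\big)\le m\big(1-e^{-2a^*\gamma/m}\big).$$
The right side is smaller than $m$, and it increases in $m$ from $0$ to $2a^*\gamma>V$. So $m^*$ is well defined and $m\ge m^*>V$. Finally, Jensen's inequality gives $J\ge h(\mathbb Ev)\ge h(m^*)$. ∎
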